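\documentclass[letterpaper,11pt,conference,onecolumn]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bK}{{\bf K}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bg}{{\bf g}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\hS}{\hat\Sigma_0}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Sample Complexity for Nonlinear Dynamics without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least squares estimator of the Koopman operator computed from one trajectory of a nonlinear stochastic system. Chen and Vaidya bounded its Frobenius error from above. We determine this error from both sides. Suppose that the basis functions are bounded and the transition density is at most $M$. After $T$ steps, with probability $1-\epsilon$, the squared error equals the classical variance formula for independent data, with constant one, up to a remainder governed by $M\log T+\log(1/\epsilon)$. No mixing, ergodicity, minimal trajectory length or invariance of the basis is required. The linear dependence on $M$ is shown to be necessary. We also treat the Perron-Frobenius operator, and give an extension to noise of finite variance that contains the bound of Chen and Vaidya up to an absolute constant.
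\end{abstract}

\section{Introduction}

Models of nonlinear systems often have to be learned from a single recorded trajectory. A standard method is extended dynamic mode decomposition (EDMD) \cite{Williams}. It evaluates $N$ basis functions along the trajectory and estimates the matrix $\bK$ of the Koopman operator by least squares. How large is the error of the estimate $\hat\bK$ after $T$ steps?

Chen and Vaidya \cite{CV} gave an early answer. Let $\hS$ be the empirical Gram matrix of the basis. If the span of the basis is invariant and each basis function has one-step conditional variance at most $\Delta$, their argument shows that, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:CV}
T\|\hat\bK-\bK\|_F^2\le \frac{N\Delta}{\epsilon^2}\,\mE\{\Tr\hS\}\,\mE\{\|\hS^{-1}\|_F^2\}.
\end{equation}
(The factor $N$ is not displayed in \cite{CV}. It arises when the entrywise estimate there is summed over both indices.) For independent experiments the answer is simpler. Given the initial states, the mean of the left side is an explicit quantity $V\le N\Delta\Tr\hS^{-1}$. That calculation fails on a trajectory, because the noise of one step is part of the next regressor.

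Later work handles this dependence in two ways. One assumes independent, ergodic or mixing data \cite{Nuske,Philipp,Fassler,Kachaiev,Ziemann}, and the resulting guarantees deteriorate when the system moves slowly between regions. The other uses self-normalized martingales \cite{LaiWei,APS,Simpson}. It needs no mixing, and for noise of size $b$ it bounds the left side of \eqref{eq:CV} by a quantity of order
\begin{equation}\label{eq:SN}
b^2\,\|\hS^{-1}\|_2\,\big[\log\det(I+\hS/\gamma)+\log(1/\epsilon)\big]\qquad\text{when }\hS\succeq\gamma I .
\end{equation}
The log-determinant is at least $N\log2$, so every direction is charged as much as the worst one. Zhou and Tu \cite{ZhouTu} recently pointed out this loss. They recovered the trace of the inverse covariance, up to a constant, for \emph{linear} systems that are strictly stable or observed through many trajectories. For general adaptively collected data, the fixed-design error bound is known to fail \cite{Lattimore}.

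We show that the formula for independent experiments remains valid on one trajectory of a noisy nonlinear system, however slowly it mixes. If the transition density is bounded by $M$, then with probability at least $1-\epsilon$,
\begin{equation}\label{eq:intro}
\Big|\,T\|\hat\bK-\bK\|_F^2-V\Big|\le 360\,b^2\Big(\sqrt\ell\,\|\hS^{-1}\|_F+\ell\,\|\hS^{-1}\|_2\Big),
\qquad \ell=7M\log(eT)+\log\frac4\epsilon .
\end{equation}
The number $M$ is a constant of the system, whereas $N$ has to grow if the operator is to be resolved more finely. Bounded conditional densities were used in \cite{BRS,CQRZ} to obtain upper bounds, sublinear in $T$, on cumulative prediction errors and self-normalized martingales. Those results do not give the trace in the parameter error, nor a lower bound on that error.

The proof uses the fact that $\hS$ does not depend on the order in which the states were visited. Averaging over all orders produces a permanent, and bounding it yields a Hanson-Wright inequality \cite{RV} whose matrix may depend on the visited states. Counting the reorderings of a finite-state path goes back to Whittle \cite{Whittle}. Han and Niles-Weed \cite{HNW} used permanents to show that shuffled independent observations are nearly independent. We also borrow Bregman's inequality \cite{Bregman} and Krivine's proof of Grothendieck's inequality \cite{Krivine}.

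Section \ref{sec:pre} describes the systems and operators. The error bounds are derived in Section \ref{sec:results}. Section \ref{sec:eg} contains examples, including a lower bound, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

Consider the random dynamical system
\begin{equation}\label{rds}
x_{t+1}=F(x_t,\xi_t)
\end{equation}
on a Borel set $X\subset\mathbb R^n$. The $\xi_t$ are independent and identically distributed, and are independent of the otherwise arbitrary initial state $x_1$. All functions are taken to be measurable. We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

\begin{definition}[Koopman and P-F operators]
The Koopman operator of \eqref{rds} is $[\mU h](x)=\mE_\xi\{h(F(x,\xi))\}$. The Perron-Frobenius (P-F) operator is its adjoint for the inner product of $L_2(X)$.
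\end{definition}

\begin{assumption}\label{as:density}
There are a probability measure $\nu$ on $X$ and a number $M\ge1$ such that, for every $x$, the law of $F(x,\xi)$ is $p(x,y)\,\nu(dy)$ with $0\le p(x,y)\le M$.
\end{assumption}

The principal model of \cite{CV} is $x_{t+1}=f(x_t)+\xi_t$ on a compact set $X$, where $\xi_t$ has a density $\rho$. If $\rho$ is bounded, Assumption \ref{as:density} holds with $M=\mathrm{vol}(X)\sup\rho$ for \emph{every} map $f$. The measure $\nu$ need not be known or invariant. No lower bound on $p$ is imposed, so the system may be periodic, reducible or metastable.

\section{Sharp Error Bounds for Koopman and Perron-Frobenius Operators}\label{sec:results}

Let $\bx=(x_1,\dots,x_{T+1})$ be a trajectory, and let $\Psi=[\psi_1,\dots,\psi_N]^\top$ be the basis. The EDMD estimator is
\[
\hat\bK=\hS^{-1}\,\frac1T\sum_{t=1}^T\Psi(x_t)\Psi(x_{t+1})^\top,\qquad
\hS=\frac1T\sum_{t=1}^T\Psi(x_t)\Psi(x_t)^\top ,
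\]
where $\hS^{-1}$ means the pseudoinverse if $\hS$ is singular. We compare it with
\[
\bK=\hS^{-1}\,\frac1T\sum_{t=1}^T\Psi(x_t)[\mU\Psi](x_t)^\top .
\]
When the span of $\Psi$ is invariant and $\hS$ is invertible, as in \cite{CV}, this is the deterministic matrix with $\mU\Psi=\bK^\top\Psi$. In general it is the Galerkin matrix of $\mU$ for the empirical measure of the visited states.

Define the noise and its variance by
\[
\delta(x,y)=\Psi(y)-[\mU\Psi](x),\qquad v(x)=\mE_\xi|\delta(x,F(x,\xi))|^2,\qquad \delta_t=\delta(x_t,x_{t+1}).
\]

\begin{assumption}\label{as:bounded}
For every $x$, $|\delta(x,F(x,\xi))|\le b$ almost surely.
\end{assumption}

This holds for continuous basis functions on a compact set, and it is relaxed in Theorem \ref{thm:variance}. Under this assumption we may set $\delta=0$ wherever $|\delta|>b$.

Since $\hat\bK-\bK=T^{-1}\sum_t\hS^{-1}\Psi(x_t)\delta_t^\top$, the squared error is a quadratic form in the noise:
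\begin{equation}\label{eq:form}
T\|\hat\bK-\bK\|_F^2=\sum_{s,t=1}^T A_{st}\langle\delta_s,\delta_t\rangle,\qquad
A_{st}=\frac1T\Psi(x_s)^\top\hS^{-2}\Psi(x_t).
\end{equation}
If the noise terms were independent and centered given the regressors, its mean would be
\begin{equation}\label{eq:V}
V=\sum_{t=1}^TA_{tt}\,v(x_t)=\frac1T\sum_{t=1}^Tv(x_t)\,\big|\hS^{-1}\Psi(x_t)\big|^2 .
\end{equation}
On a trajectory $A$ depends on the noise, but it has the following symmetry. Let $\mathcal S$ be the group of the $(T-1)!$ permutations of $\{1,\dots,T+1\}$ that fix $1$ and $T+1$. For $\tau\in\mathcal S$ and $u\in\mathbb R^T$, write $\bx^\tau=(x_{\tau(t)})_{t\le T+1}$ and $u^\tau=(u_{\tau(t)})_{t\le T}$.

\begin{definition}[Equivariance]
A $T\times T$ matrix function $A(\bx)$ is \emph{equivariant} if $A_{st}(\bx^\tau)=A_{\tau(s)\tau(t)}(\bx)$ for all $\tau\in\mathcal S$. A real function $\Phi(\bx,u)$ is \emph{invariant} if $\Phi(\bx^\tau,u^\tau)=\Phi(\bx,u)$ for all $\tau\in\mathcal S$.
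\end{definition}

We need three elementary lemmas. The first is a form of Bregman's inequality for nonnegative matrices. A closely related bound appears in \cite{HuberLaw}.

\begin{lemma}\label{lem:per}
If $W$ is a $T\times T$ matrix with entries in $[0,c]$, then
\[
\per W\le e^{-T}\prod_{j}\Big(c(2+\log T)+\sum_iW_{ij}\Big).
\]
\end{lemma}
\begin{proof}
By scaling, take $c=1$. Bregman's theorem \cite{Bregman} states that a zero-one matrix with column sums $k_j\ge1$ has permanent at most $\prod_j(k_j!)^{1/k_j}$. For $1\le k\le T$, put $z=(1+\frac12\log k)/k\le1$. From $k!\le e\,k^{k+1/2}e^{-k}$ we get
\[
e\,(k!)^{1/k}\le ke^z\le k(1+2z)\le k+2+\log T .
\]
This proves the claim for zero-one matrices, the case of a zero column being trivial. Both sides are affine in each entry of $W$, so the claim extends to all entries in $[0,1]$.
\end{proof}

The next lemma integrates the product that appears in Lemma \ref{lem:per}. We abbreviate $\nu(dx_2)\cdots\nu(dx_{T+1})$ to $d\nu^T$.

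\begin{lemma}\label{lem:count}
Let $q_1,\dots,q_T:X\times X\to[0,c]$ satisfy $\int q_i(x,y)\,\nu(dy)=1$ for all $x$. Then, for all $m>0$ and $x_1\in X$,
\[
\int\prod_{j=2}^{T+1}\Big(m+\sum_{i=1}^Tq_i(x_i,x_j)\Big)d\nu^T\le (T+m)^T\Big(1+\frac Tm\Big)^{c}.
\]
\end{lemma}
\begin{proof}
Expand the product. In each term, every index $j\ge2$ either contributes the factor $m$, or selects a parent $i\le T$ and contributes $q_i(x_i,x_j)$.

Fix a term. If $j\ge2$ is the parent of no remaining index, then $x_j$ occurs at most in its own factor. Integrating over $x_j$ gives $m$ or $1$, and we delete $j$. When no more deletions are possible, every remaining index $j\ge2$ is the parent of a remaining index. The parent map therefore permutes these indices. Each cycle of this permutation integrates to at most $c$: bound one of its factors by $c$ and integrate the others in turn.

Now sum over the terms in which $k$ indices remain. There are at most $T^k/k!$ choices for this set. The sum of $c^{\#\text{cycles}}$ over its permutations is $c(c+1)\cdots(c+k-1)$. The choices of the other indices have total weight at most $(T+m)^{T-k}$. Hence the integral is at most
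\[
(T+m)^T\sum_{k\ge0}\frac{c(c+1)\cdots(c+k-1)}{k!}\Big(\frac{T}{T+m}\Big)^k=(T+m)^T\Big(1+\frac Tm\Big)^{c}.
\]
\end{proof}

\begin{lemma}\label{lem:log}
Let $Y=\sum_iY_i$ be a finite sum of independent random variables with values in $[0,c]$, and let $m>0$. Then $\log(m+\mE Y)\le\mE\log(m+c+Y)$.
\end{lemma}
\begin{proof}
Since $Y_i$ is independent of $Y-Y_i$,
\[
\mE\frac{\mE Y_i}{m+c+Y}\le\mE\frac{\mE Y_i}{m+c+Y-Y_i}=\mE\frac{Y_i}{m+c+Y-Y_i}\le\mE\frac{Y_i}{m+Y}.
\]
Summing over $i$ and using $m/(m+c+Y)\le m/(m+Y)$ gives $\mE\{(m+\mE Y)/(m+c+Y)\}\le1$. The claim follows from Jensen's inequality.
\end{proof}

We now compare the noise of the trajectory with independent signs. Below, $\mE_\sigma$ denotes the average over a uniform $\sigma\in\{-1,1\}^T$ with $\bx$ held fixed, and
\[
\kappa=7M\log(eT),\qquad \ell=\kappa+\log(4/\epsilon),\qquad 0<\epsilon<1 .
\]
A function $g(x,y)$ is called \emph{centered} if $\int g(x,y)p(x,y)\,\nu(dy)=0$ for all $x$. We write $\bg=(g(x_t,x_{t+1}))_{t\le T}$.

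\begin{proposition}\label{prop:signs}
Suppose Assumption \ref{as:density} holds. Let $g:X\times X\to[-1,1]$ be centered, and let $\Phi(\bx,u)$ be invariant and affine in each coordinate of $u$. Then
\begin{equation}\label{eq:signs}
\mE\exp\Big\{\Phi\big(\bx,\bg/\sqrt2\big)-\tfrac12\log\mE_\sigma e^{2\Phi(\bx,\sigma)}\Big\}\le e^{\kappa}.
\end{equation}
\end{proposition}
\begin{proof}
Condition on $x_1$. Put $\eta=1/\sqrt2$, $c=2M$, $m_0=c(2+\log T)$ and $m_1=m_0+c$. For $a\in[-1,1]$, the function $p_a=p\,(1+ag)$ is a transition density bounded by $c$. For $w\in[-1,1]^T$ and $m>0$ define
\[
\phi_m(w)=\sum_{j=2}^{T+1}\log\Big(m+\sum_{i=1}^Tp_{w_i}(x_i,x_j)\Big).
\]
This function depends on $\bx$ and is concave in $w$.

\emph{Step 1: rounding the noise.} Let $h(\bx,u)=e^{\Phi(\bx,u)}/(\mE_\sigma e^{2\Phi(\bx,\sigma)})^{1/2}$. It is invariant and $\mE_\sigma h(\bx,\sigma)^2=1$. Given $\bx$, draw independent signs with mean vector $\eta\bg$. The average of $\Phi$ over these signs is $\Phi(\bx,\eta\bg)$. By Jensen's inequality, the left side of \eqref{eq:signs} is at most
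\[
\mathcal I=\int\mE_\sigma\Big\{h(\bx,\sigma)\prod_{t=1}^Tp_{\eta\sigma_t}(x_t,x_{t+1})\Big\}d\nu^T .
\]

\emph{Step 2: averaging over orders.} For $\tau\in\mathcal S$, the substitution $(\bx,\sigma)\mapsto(\bx^\tau,\sigma^\tau)$ preserves $d\nu^T$, $\mE_\sigma$ and $h$. It turns the product into $\prod_tW_{\tau(t)\tau(t+1)}$, where
\[
W_{ij}=p_{\eta\sigma_i}(x_i,x_j),\qquad 1\le i\le T,\quad 2\le j\le T+1 .
\]
The map $\tau(t)\mapsto\tau(t+1)$ is a bijection from the rows of $W$ to its columns. It determines $\tau$, as one sees by iterating it from the index $1$. Thus the sum of these products over $\tau$ is at most $\per W$, which is at most $e^{-T}e^{\phi_{m_0}(\eta\sigma)}$ by Lemma \ref{lem:per}. Averaging over $\tau$ and applying the Cauchy-Schwarz inequality in $\sigma$, we obtain
\begin{equation}\label{eq:step2}
\mathcal I\le\frac{e^{-T}}{(T-1)!}\int\big(\mE_\sigma e^{2\phi_{m_0}(\eta\sigma)}\big)^{1/2}d\nu^T .
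\end{equation}

\emph{Step 3: removing the square.} We claim that, for every $\bx$,
\begin{equation}\label{eq:step3}
\big(\mE_\sigma e^{2\phi_{m_0}(\eta\sigma)}\big)^{1/2}\le\mE_\sigma e^{\phi_{m_1}(\sigma)} .
\end{equation}
For a probability measure $\mu$ on $\{-1,1\}^T$, let $D(\mu)$ be its relative entropy with respect to the uniform measure. The Gibbs variational principle states that $\log\mE_\sigma e^{\Theta}=\max_\mu\{\mE_\mu\Theta-D(\mu)\}$ for every real function $\Theta$ on the cube. The product measure $\mu_w$ with mean $w$ satisfies
\[
D(\mu_w)=\sum_{i=1}^T\sum_{k\ge1}\frac{w_i^{2k}}{2k(2k-1)},\qquad\text{so that}\qquad D(\mu_{\eta w})\le\tfrac12D(\mu_w).
\]
Let $\mu$ be the maximizer for $\Theta(\sigma)=2\phi_{m_0}(\eta\sigma)$, and let $w$ be its mean. Subadditivity of entropy gives $D(\mu)\ge D(\mu_w)$. Therefore
\begin{align*}
\tfrac12\log\mE_\sigma e^{2\phi_{m_0}(\eta\sigma)}
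&=\mE_\mu\phi_{m_0}(\eta\sigma)-\tfrac12D(\mu)\\
&\le\phi_{m_0}(\eta w)-D(\mu_{\eta w})\\
&\le\mE_{\mu_{\eta w}}\phi_{m_1}(\sigma)-D(\mu_{\eta w})\;\le\;\log\mE_\sigma e^{\phi_{m_1}(\sigma)} .
\end{align*}
The first inequality uses concavity. The second is Lemma \ref{lem:log}, applied for each $j$ to the variables $p_{\sigma_i}(x_i,x_j)$. Under $\mu_{\eta w}$ these are independent, lie in $[0,c]$ and have means $p_{\eta w_i}(x_i,x_j)$. The third is the variational principle again. This proves \eqref{eq:step3}.

\emph{Step 4: integration.} Insert \eqref{eq:step3} into \eqref{eq:step2}, and for each fixed $\sigma$ apply Lemma \ref{lem:count} with $q_i=p_{\sigma_i}$. Since $T!\ge(T/e)^T$ and $m_1=2M(3+\log T)\ge6$,
\[
\mathcal I\le\frac{e^{-T}(T+m_1)^T}{(T-1)!}\Big(1+\frac T{m_1}\Big)^{2M}\le T\,e^{m_1}\Big(\frac{7T}6\Big)^{2M}\le e^{M(7+5\log T)}\le e^\kappa .
\]
\end{proof}

Proposition \ref{prop:signs} concerns scalar noise. Applying it to each coordinate of $\delta$ could cost a factor $N$, which Krivine's construction allows us to avoid.

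\begin{proposition}\label{prop:HW}
Suppose Assumption \ref{as:density} holds. Let $\delta(x,y)$ be any centered function with values in a real separable Hilbert space and $|\delta|\le b$. Define $\delta_t$ and $v$ as above. Let $A(\bx)$ be equivariant, symmetric and positive semidefinite. Then, with probability at least $1-\epsilon$,
\[
\Big|\sum_{s,t}A_{st}\langle\delta_s,\delta_t\rangle-\sum_tA_{tt}v(x_t)\Big|\le360\,b^2\big(\sqrt\ell\,\|A\|_F+\ell\,\|A\|_2\big).
\]
\end{proposition}
\begin{proof}
By scaling, take $b=1$. Where $A(\bx)=0$ there is nothing to prove, and we set the parameters $\theta,\theta'$ below to zero. The difference to be bounded is $Z_1+Z_2$, where
\[
Z_1=\sum_tA_{tt}\big(|\delta_t|^2-v(x_t)\big),\qquad Z_2=\sum_{s\ne t}A_{st}\langle\delta_s,\delta_t\rangle .
\]

\emph{The diagonal part.} Let $\theta'=\sqrt\ell/\|A\|_F$, which is unchanged under $\bx\mapsto\bx^\tau$. Apply Proposition \ref{prop:signs} with $g(x,y)=|\delta(x,y)|^2-v(x)$ and $\Phi=\pm\theta'\sum_tA_{tt}u_t$. Here $\frac12\log\mE_\sigma e^{2\Phi}\le\theta'^2\|A\|_F^2=\ell$. By Markov's inequality, outside an event of probability $2e^{\kappa-\ell}=\epsilon/2$ we have $\theta'|Z_1|/\sqrt2\le2\ell$, and hence
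\begin{equation}\label{eq:Z1}
|Z_1|\le3\sqrt\ell\,\|A\|_F .
\end{equation}

\emph{Scalar quadratic forms.} Let $B(\bx)$ be equivariant and symmetric, with zero diagonal and $\|B\|_2\le1/(4\pi)$. Its eigenvalues $\lambda_k$ sum to zero. Let $\zeta$ be a standard Gaussian vector with sign vector $\sigma$. Then $\mE\{\pi\zeta^\top B\zeta\mid\sigma\}=2\sigma^\top B\sigma$. Using $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$, we get
\[
\mE_\sigma e^{2\sigma^\top B\sigma}\le\mE_\zeta e^{\pi\zeta^\top B\zeta}=\prod_k(1-2\pi\lambda_k)^{-1/2}\le e^{2\pi^2\|B\|_F^2}.
\]
So Proposition \ref{prop:signs}, with $\Phi=\pm u^\top Bu$, shows that every centered $g$ with $|g|\le1$ satisfies
\begin{equation}\label{eq:scalar}
\mE\exp\big\{\pm\tfrac12\bg^\top B\bg-\pi^2\|B\|_F^2\big\}\le e^\kappa .
\end{equation}

\emph{Passing to vectors.} Following \cite{Krivine}, let $a=\log(1+\sqrt2)$, so that $\sinh a=1$. For a unit vector $z$ put
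\[
S_\pm(z)=\bigoplus_{k\ge0}(\pm1)^k\Big(\frac{a^{2k+1}}{(2k+1)!}\Big)^{1/2}z^{\otimes(2k+1)} .
\]
These are unit vectors, and $\langle S_+(z),S_-(z')\rangle=\sin(a\langle z,z'\rangle)$. Let $\omega$ be a jointly measurable isonormal Gaussian process on the direct sum, independent of $\bx$. Define $f_\pm(z)=|z|\sgn\omega(S_\pm(z/|z|))$ and $f_\pm(0)=0$. The signs of two standard Gaussian variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. Hence, for all $z,z'$,
\[
\langle z,z'\rangle=\beta\,\mE_\omega\{f_+(z)f_-(z')\},\qquad\beta=\frac{\pi}{2a}<1.79 .
\]
Let $\bar f_\pm(x,y)=f_\pm(\delta(x,y))-\int f_\pm(\delta(x,y'))\,p(x,y')\,\nu(dy')$. The identity above and the centering of $\delta$ show that the subtracted means contribute nothing, so
\[
\langle\delta(x,y),\delta(x',y')\rangle=\beta\,\mE_\omega\{\bar f_+(x,y)\bar f_-(x',y')\}.
\]
For each $\omega$, the functions $g_\pm=(\bar f_+\pm\bar f_-)/4$ are centered and bounded by one. Since $B$ is symmetric,
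\[
\frac1{16\beta}\sum_{s,t}B_{st}\langle\delta_s,\delta_t\rangle
=\mE_\omega\Big\{\frac12\Big(\frac12\bg_+^\top B\bg_+\Big)+\frac12\Big(-\frac12\bg_-^\top B\bg_-\Big)\Big\}.
\]
The right side is an average of the forms in \eqref{eq:scalar}. By Jensen's inequality,
\begin{equation}\label{eq:vector}
\mE\exp\Big\{\frac1{16\beta}\sum_{s,t}B_{st}\langle\delta_s,\delta_t\rangle-\pi^2\|B\|_F^2\Big\}\le e^\kappa .
\end{equation}

\emph{The off-diagonal part.} Let $A^\circ$ be $A$ with its diagonal set to zero. Then $\|A^\circ\|_F\le\|A\|_F$. Also $\|A^\circ\|_2\le\|A\|_2$, because both $A$ and its diagonal lie between $0$ and $\|A\|_2I$. Apply \eqref{eq:vector} with
\[
B=\pm\theta A^\circ,\qquad\theta=\min\Big\{\frac{\sqrt\ell}{\pi\|A\|_F},\ \frac1{4\pi\|A\|_2}\Big\}.
\]
By Markov's inequality, outside an event of probability $\epsilon/2$,
\[
|Z_2|\le16\beta\Big(\frac\ell\theta+\pi^2\theta\|A\|_F^2\Big)\le16\beta\big(2\pi\sqrt\ell\,\|A\|_F+4\pi\ell\,\|A\|_2\big)\le180\sqrt\ell\,\|A\|_F+360\,\ell\,\|A\|_2 .
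\]
Adding \eqref{eq:Z1} completes the proof.
\end{proof}

We can now state the main result. Write
\[
R=360\big(\sqrt\ell\,\|\hS^{-1}\|_F+\ell\,\|\hS^{-1}\|_2\big),\qquad\ell=7M\log(eT)+\log(4/\epsilon).
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:density} and \ref{as:bounded} hold, and let $V$ be given by \eqref{eq:V}. For every $T\ge1$, every initial law and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
\Big|\,T\|\hat\bK-\bK\|_F^2-V\Big|\le b^2R .
\end{equation}
On the same event,
\begin{equation}\label{eq:upper}
\|\hat\bK-\bK\|_F^2\le\frac{540\,b^2}{T}\big(\Tr\hS^{-1}+\ell\,\|\hS^{-1}\|_2\big).
\end{equation}
\end{theorem}
\begin{proof}
The matrix $\hS$ is unchanged under $\bx\mapsto\bx^\tau$, so the matrix $A$ in \eqref{eq:form} is equivariant. Moreover $A=H^\top H$, where $H$ has columns $T^{-1/2}\hS^{-1}\Psi(x_t)$, and $HH^\top=\hS^{-1}$. Thus $A$ and $\hS^{-1}$ have the same nonzero eigenvalues, and Proposition \ref{prop:HW} gives \eqref{eq:main}. For \eqref{eq:upper}, use $V\le b^2\Tr\hS^{-1}$ and $2\sqrt\ell\,\|\hS^{-1}\|_F\le\Tr\hS^{-1}+\ell\|\hS^{-1}\|_2$.
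\end{proof}

\begin{remark}[Comparison with earlier bounds]
Let $\hS$ be invertible and let $\Delta$ be as in \eqref{eq:CV}. Chebyshev's sum inequality gives
\[
V\le N\Delta\Tr\hS^{-1}\le\Delta\,\Tr\hS\,\|\hS^{-1}\|_F^2 .
\]
So the leading term is smaller, by a factor of at least $N/\epsilon^2$, than the right side of \eqref{eq:CV} evaluated at the observed $\hS$. No moment of $\hS^{-1}$ has to be finite.

Let $r=\Tr\hS^{-1}/\|\hS^{-1}\|_2\in[1,N]$ be the effective rank. Bound \eqref{eq:upper} replaces the log-determinant in \eqref{eq:SN} by $r+M\log(eT)$. If each eigenvalue of $\hS$ is at most half the previous one, then $r\le2$, while the log-determinant exceeds $\binom N2\log2$. If instead $r$ is large and $v\ge v_0>0$, the theorem identifies the error itself:
\begin{equation}\label{eq:relative}
\bigg|\frac{T\|\hat\bK-\bK\|_F^2}{V}-1\bigg|\le\frac{360\,b^2}{v_0}\Big(\sqrt{\frac\ell r}+\frac\ell r\Big).
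\end{equation}
These gains concern large or ill-conditioned bases. When the log-determinant is smaller than $M\log T$, \eqref{eq:SN} is the better upper bound.
\end{remark}

\begin{remark}[Several trajectories]
Suppose the $T$ transitions come from $J$ trajectories of prescribed lengths that are independent given their initial states. Let $\mathcal S$ permute the $T-J$ interior states among themselves and the $J$ final states among themselves. Index the rows of $W$ by the non-final states and its columns by the non-initial states. The proofs then apply with $J!(T-J)!$ in place of $(T-1)!$. Hence Theorem \ref{thm:main} holds with $\ell+\log\binom TJ$ in place of $\ell$.
\end{remark}

We next allow unbounded state spaces and noise that has only a finite variance. The large values of the noise are handled by the classical recursion of Lai and Wei \cite{LaiWei}.

\begin{theorem}\label{thm:variance}
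Let $X_0\subset X$, $b\ge0$ and $\gamma>0$. Suppose that, for all $x\in X_0$, the density bound of Assumption \ref{as:density} holds and $\delta=\delta(x,F(x,\xi))$ satisfies $\mE_\xi\{|\delta|^2\,{\bf 1}(|\delta|>b)\}\le\Delta_b$. Put $L=\mE\log\det(I+\hS/\gamma)$. Outside an event of probability at most $2\epsilon$, whenever $x_1,\dots,x_T\in X_0$ and $\hS\succeq\gamma I$,
\begin{equation}\label{eq:variance}
\Big|\sqrt T\,\|\hat\bK-\bK\|_F-\sqrt V\Big|\le2b\sqrt R+\sqrt{\Delta_b\|\hS^{-1}\|_2}\,\Big(\sqrt N+\sqrt{2L/\epsilon}\Big).
\end{equation}
If $b=0$, the first term is absent and no density bound is needed.
\end{theorem}
\begin{proof}
For $x\in X_0$, write $\delta=\delta'+\delta''$, where $\delta'$ and $\delta''$ are $\delta\,{\bf 1}(|\delta|\le b)$ and $\delta\,{\bf 1}(|\delta|>b)$ minus their means given $x$. Set both to zero for $x\notin X_0$. Then $|\delta'|\le2b$, and $\delta''$ has conditional second moment at most $\Delta_b$.

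Let $E,E',E''$ be the square roots of the form \eqref{eq:form} for $\delta,\delta',\delta''$, and let $V'$ be \eqref{eq:V} for $\delta'$. On the event $\{x_1,\dots,x_T\in X_0\}$, the triangle inequality gives
\[
|E-E'|\le E'',\qquad|\sqrt V-\sqrt{V'}|\le\sqrt{\Delta_b\Tr A}\le\sqrt{\Delta_bN\|\hS^{-1}\|_2}.
\]
Replacing the transition law by $\nu$ for $x\notin X_0$ does not change the law of $\bx$ on this event, and it makes Assumption \ref{as:density} hold everywhere. Proposition \ref{prop:HW} therefore gives $|E'-\sqrt{V'}|\le|E'^2-V'|^{1/2}\le2b\sqrt R$ on this event, except with probability $\epsilon$. If $b=0$, then $\delta'=0$ and this step is not needed.

It remains to bound $E''$, and we may assume $L<\infty$. Let
\[
G_t=T\gamma I+\sum_{s\le t}\Psi(x_s)\Psi(x_s)^\top,\qquad Q_t=\Big\|G_t^{-1/2}\sum_{s\le t}\Psi(x_s)(\delta''_s)^\top\Big\|_F^2 .
\]
We have $G_t\succeq G_{t-1}$ and $\Psi(x_t)^\top G_t^{-1}\Psi(x_t)=1-\det G_{t-1}/\det G_t$. Hence
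\[
\mE\{Q_t\mid x_1,\dots,x_t\}\le Q_{t-1}+\Delta_b\log\frac{\det G_t}{\det G_{t-1}} .
\]
It follows that $\mE Q_T\le\Delta_bL$, so $Q_T\le\Delta_bL/\epsilon$ except with probability $\epsilon$. If $\hS\succeq\gamma I$, then $G_T\preceq2T\hS$ and $(E'')^2\le2\|\hS^{-1}\|_2Q_T$. Adding the three estimates gives \eqref{eq:variance}.
\end{proof}

The crudest choice in Theorem \ref{thm:variance} recovers \eqref{eq:CV}, up to an absolute constant, under the hypotheses of \cite{CV} alone. Take $X_0=X$, $b=0$, $\Delta_0=N\Delta$ and $\gamma^2=\epsilon/\mE\|\hS^{-1}\|_F^2$. By Markov's inequality, $\hS\succeq\gamma I$ with probability at least $1-\epsilon$. We have $L\le\mE\{\Tr\hS\}/\gamma$, and Jensen's inequality gives $N\le\mE\{\Tr\hS\}/\gamma$. So $V$ and the square of each term on the right of \eqref{eq:variance} are at most twice the right side of \eqref{eq:CV}.

Finally we turn to the P-F operator. Let $\Lambda$ be the Gram matrix of $\Psi$ in $L_2(X)$, assumed invertible. As in \cite{CV}, duality leads to the matrix $\bP=\Lambda^{-1}\bK^\top\Lambda$ and the estimator $\hat\bP=\Lambda^{-1}\hat\bK^\top\Lambda$.

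\begin{corollary}
Suppose Assumptions \ref{as:density} and \ref{as:bounded} hold. Let $\tilde b,\tilde V,\tilde R$ be the quantities $b,V,R$ for the dual basis $\Lambda^{-1}\Psi$. Outside an event of probability at most $\epsilon$, whenever $\hS$ is invertible,
\[
\Big|\,T\|\hat\bP-\bP\|_F^2-\tilde V\Big|\le\tilde b^2\tilde R .
\]
\end{corollary}
\begin{proof}
The matrix $(\hat\bP-\bP)^\top=\Lambda(\hat\bK-\bK)\Lambda^{-1}$ is the EDMD error for the basis $\Lambda^{-1}\Psi$. Apply Theorem \ref{thm:main} to that basis.
\end{proof}

\section{Examples}\label{sec:eg}

The first example is a system that mixes arbitrarily slowly. The second uses infinitely many basis functions. The third shows that the dependence on $M$ cannot be removed.

\medskip
\noindent{\bf Example 1}: On $X=[0,2)$ consider
\[
x_{t+1}=\lfloor x_t\rfloor+\xi_t\pmod 2,
\]
where $\xi_t$ has density $1-\alpha$ on $[0,1)$ and $\alpha$ on $[1,2)$, with $0<\alpha\le\frac12$. The state switches between the two unit intervals with probability $\alpha$, so the mixing time is of order $1/\alpha$. Assumption \ref{as:density} holds with $M=2$ for every $\alpha$.

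On each interval take the orthonormal trigonometric functions of degree at most $d$, where $d\ge1$, and extend them by zero. These $N=4d+2$ functions span an invariant space, and $|\Psi|^2=N/2$. The vector $\mU\Psi$ has two nonzero entries, $\alpha$ and $1-\alpha$. Hence $v=N/2-\alpha^2-(1-\alpha)^2$ is constant, and we may take $b^2=N/2+1\le2v$. By \eqref{eq:relative}, except with probability $\epsilon$, whenever $\hS$ is invertible,
\[
\bigg|\frac{T\|\hat\bK-\bK\|_F^2}{v\,\Tr\hS^{-1}}-1\bigg|\le720\Big(\sqrt{\frac\ell r}+\frac\ell r\Big),\qquad\ell=14\log(eT)+\log\frac4\epsilon .
\]
If each of the two diagonal blocks of $\hS$ has condition number at most $2$, then $r\ge N/4$, however unevenly the time is divided between the intervals. The ratio then tends to one as $N/\ell\to\infty$, uniformly in $\alpha$. Bound \eqref{eq:CV} gives no information here, because $\hS$ is singular with positive probability.

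\medskip
\noindent{\bf Example 2}: Let $k$ be a kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Fix $x\in X$ and $\lambda>0$. Kernel EDMD estimates $[\mU h](x)$ by $\sum_tw_th(x_{t+1})$, where
\[
w=\big([k(x_s,x_t)]_{s,t\le T}+\lambda I\big)^{-1}[k(x_t,x)]_{t\le T}.
\]
The matrix $ww^\top$ is equivariant. Apply Proposition \ref{prop:HW} to the centered feature map, for which $b=2$. Under Assumption \ref{as:density}, with probability at least $1-\epsilon$,
\[
\sup_{\|h\|_{\mathcal H}\le1}\Big|\sum_tw_t\big(h(x_{t+1})-[\mU h](x_t)\big)\Big|\le54\sqrt\ell\,|w| .
\]
No log-determinant of the kernel matrix appears. For general adaptive designs such a factor cannot be dispensed with \cite{Lattimore}.

\medskip
\noindent{\bf Example 3}: This example builds on the familiar bias of a sample mean taken at a stopping time \cite{SRR}. For an integer $k\ge2$, let $X=[0,k+2]$ and call $\iota(x)=\min(\lfloor x\rfloor,k)$ the level of $x$. Consider
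\[
x_{t+1}=\iota(x_t)+\xi_t,\qquad x_1=0,
\]
with $\xi_t$ uniform on $[0,2)$. Assumption \ref{as:density} holds with $M=(k+2)/2$. At each step the level rises by one with probability $\frac12$, until it reaches $k$.

The functions of the level form an invariant space of dimension $N=k+1\ge M$. Let $\psi_1=\iota-k/2$. Complete it by $\chi_2,\dots,\chi_k$ to a basis of the functions whose values on the $N$ levels sum to zero. Put $\psi_j=\alpha\chi_j$ for $2\le j\le k$, and $\psi_N=\alpha^2$. For small $\alpha>0$, Assumption \ref{as:bounded} holds with $b=1$.

The coefficient of $\psi_N$ in a function $h$ of the level is $\alpha^{-2}N^{-1}\sum_ih(i)$, and the other coefficient functionals have norm $O(1/\alpha)$. So, for small $\alpha$, the matrix $C$ of values $C_{ij}=\psi_j(i)$ satisfies $\|C^{-1}\|_F^2\le2\alpha^{-4}/N$.

The holding times $n_0,\dots,n_{k-1}$ of the levels are independent and geometric, with $\mE n_i=2$ and $\mE\{1/n_i\}=\log2>\frac23$. By the law of large numbers, with probability tending to one as $k\to\infty$,
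\[
\sum_{i<k}n_i<3k\qquad\text{and}\qquad\frac1N\sum_{i<k}\Big(\frac1{n_i}-\frac12\Big)\ge\frac16 .
\]
On this event, let $T\ge3k$. Every level has been visited, so $T\hS\succeq C^\top C$ and $\Tr\hS^{-1}\le2T\alpha^{-4}/N$.

The first column of $\hat\bK-\bK$ holds the coefficients of the least squares fit to the first coordinate of the noise. This fit is the mean of that coordinate at each level. It equals $1/n_i-\frac12$ at level $i<k$ and zero at level $k$. Hence $(\hat\bK-\bK)_{N1}\ge\alpha^{-2}/6$, and
\[
T\|\hat\bK-\bK\|_F^2\ge\frac{M}{72}\,b^2\,\Tr\hS^{-1}\qquad\text{for all }T\ge3k .
\]
Since $\Tr\hS^{-1}$ dominates $V/b^2$, $\|\hS^{-1}\|_F$ and $\|\hS^{-1}\|_2$, Theorem \ref{thm:main} becomes false if $\ell$ is replaced by any quantity that is $o(M)$. In particular, the hypotheses of \cite{CV} alone do not imply a bound by an absolute multiple of $b^2\Tr\hS^{-1}$.

\section{Conclusion}\label{sec:conclusion}

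For systems with a bounded transition density, we showed that the error of EDMD on a single trajectory follows the variance formula for independent data. The dependence between samples only replaces the confidence term $\log(1/\epsilon)$ by a term of order $M\log T+\log(1/\epsilon)$, whatever the mixing time and the basis. Example 3 shows that the factor $M$ is necessary. We do not know whether the factor $\log T$ is, and we have not optimized the numerical constants.

\end{document}
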